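# Lower Bounds for the Airplane Refueling Problem: the Limits of Sequential Search on Complete Reverse Order Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The airplane refueling problem asks for the drop out order of $n$ airplanes that lets the last one fly farthest. Cui and Li analysed their sequential search algorithm on complete reverse order sequences through an index number $m$. They claimed a running time of $n^{O(m)}$, with $m$ bounded whenever the single flight distances lie in a fixed interval. We determine how much of this any algorithm can achieve on these sequences, with data encoded in binary. The problem is NP-hard when $m\le 2$. Separately, it is NP-hard when the single flight distances lie in any fixed interval of positive length. A corrected parameter, the full index $m^*$, does reduce the search to $n^{m^*}$ orders. Our main result is that the problem is W[1]-hard with respect to $m^*$, and that under the Exponential Time Hypothesis the exponent $m^*$ is optimal up to a constant factor.

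## 1 Introduction

Woeginger [1] posed the Airplane Refueling Problem (ARP) as a generalization of a puzzle of Gamow and Stern [2]. Airplanes $A_1,\dots,A_n$ take off together. Airplane $A_i$ holds $v_i>0$ units of fuel and burns $c_i>0$ units per kilometer. Fuel can be transferred in flight, and an airplane drops out once it has given away its fuel. We seek the drop out order that maximizes the distance flown by the last airplane.

Vásquez [3] proved precedence rules for ARP, Gamzu and Segev [4] gave an approximation scheme, and Li et al. [5] gave an exact algorithm that enumerates the orders obeying the precedence rules. Gmeiner and Schulz [6] showed that ARP is equivalent to block stacking without counterbalancing. Recently Harks [7] proved that ARP is NP-complete.

Cui and Li [8] studied *complete reverse order sequences*, in which $v_i/c_i$ increases while $v_i/c_i^2$ decreases. They attached an *index number* $m$ to such an instance and claimed that their sequential search algorithm (SSA) examines fewer than $n^m$ orders. They also claimed that $m$ is bounded in terms of any interval containing the single flight distances $v_i/c_i$, so that SSA runs in polynomial time.

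Harks's theorem does not decide these restricted claims. His instances contain an auxiliary airplane that maximizes both $v/c$ and $v/c^2$, so they are not complete reverse order sequences. Their single flight distances also differ by unbounded factors. Moreover, NP-hardness does not say whether the index must appear in the exponent.

In this paper we show that neither a bounded index number nor a bounded interval makes ARP polynomial, unless P = NP. We then correct the index so that an $n^{O(m^*)}$ bound holds, and prove a matching lower bound under the Exponential Time Hypothesis (ETH). All our lower bounds hold on complete reverse order sequences, for every algorithm.

## 2 Preliminary

All data are rational numbers in binary, and $|I|$ is the input length. A *schedule* $\pi$ lists the airplanes from the last to drop out to the first. An airplane *starts* at the time $t$ equal to the total consumption rate of the airplanes listed before it, and *completes* at $C_i=t+c_i$. The distance flown is
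$$S_\pi=\sum_i v_i/C_i .$$
The decision version asks whether $\max_\pi S_\pi\ge\Lambda$ for a given $\Lambda$. We call $c_i$ the *rate* of $A_i$ and $r_i=v_i/c_i$ its *range*.

The *relative distance factor* is $\varphi(A_i,t)=r_i/(c_i+t)$. If $A_i$ starts at $t$ and is immediately followed by $A_j$, exchanging the two changes $S_\pi$ by
$$\frac{c_ic_j}{t+c_i+c_j}\bigl(\varphi(A_j,t)-\varphi(A_i,t)\bigr).\tag{1}$$

**Definition 1** [8]. An instance is a **complete reverse order sequence** if $r_1<\dots<r_n$ and $r_1/c_1>\dots>r_n/c_n$. If equalities are allowed, we call it a **weak sequence**.

In a complete reverse order sequence the rates increase. For $i<j$, we have $\varphi(A_j,t)\ge\varphi(A_i,t)$ exactly when $t$ is at least the *crossing time*
$$\mathcal C_{i,j}=\frac{r_ic_j-r_jc_i}{r_j-r_i}.$$

**Definition 2.** Let $\mathcal C_o=\max_{i<n}\mathcal C_{i,n}$ and $\mathcal C^*=\max_{i<j}\mathcal C_{i,j}$. The **index number** $m$ of [8, Lemma 4] is the least integer with $c_1+\dots+c_m\ge\mathcal C_o$, or $n$ if there is none. The **full index** $m^*$ is defined in the same way from $\mathcal C^*$.

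Thus $m\le m^*\le\lceil\mathcal C^*/c_1\rceil$. The next lemma allows us to construct weak sequences and remove the ties afterwards.

**Lemma 1.** *Suppose we are given a weak sequence, a threshold $\Lambda$ different from its optimum, and a list of rational times $t\ge0$. In polynomial time we can perturb it into a complete reverse order sequence such that:*

1. *the optimum stays on the same side of $\Lambda$;*
2. *all strict inequalities between relative distance factors at the listed times persist;*
3. *formerly identical airplanes of rate $c$ have crossing time $c$.*

*Proof.* Replace $c_j$ by $c_j(1+2j\xi)$ and $r_j$ by $r_j(1+j\xi)$, where $\xi>0$. Both chains in Definition 1 become strict. Copies of an airplane with rate $c$ and range $r$ all have factor $r/(2c)$ at time $c$, which gives (3).

The nonzero differences in (1) and (2) of the lemma are rationals of polynomial length. Hence it suffices to take $\xi$ at most $2^{-\mathrm{poly}}$. ∎

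## 3 Overall strategy

We consider two questions. The first is whether the restrictions of [8] make ARP easy. Section 4 shows that, taken separately, they do not. The argument in [8] treats $\mathcal C_o$ and $\mathcal C^*$ as equal, but a hard instance can be hidden between these two times.

For this we use the Taylor expansion of Harks [7], which turns ARP at late times into a quadratic ordering problem. His gadget has a very long separator, whereas a small index number calls for comparable rates. We therefore encode numbers as differences within pairs, as in even-odd partition [9].

The second question is whether the full index can be removed from the exponent. Section 5 answers it by a reduction from $k$-SUM with $m^*=O(k)$. A very large airplane makes everything scheduled after it irrelevant, so the problem resembles scheduling with rejection, for which Mnich and Wiese [10] used a related reduction. The late-time expansion is now unavailable, because all choices occur among the first $O(k)$ positions. We replace it by an exact telescoping identity and a potential function.

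Each reduction has an integer $W\ge2$ bounding its data and uses $\varepsilon=W^{-\gamma}$. We write $O^*(\delta)$ for a quantity of absolute value at most $\delta W^{O(1)}$, where the exponent is an absolute constant independent of $\gamma$. The integer $\gamma$ is an absolute constant, chosen sufficiently larger than all these exponents.

## 4 ARP is NP-hard when the index number or the interval of ranges is fixed

### 4.1 The core

Partition asks whether positive integers $a_1,\dots,a_K$ admit signs $\sigma_k=\pm1$ with $\sum\sigma_ka_k=0$. Take $W\ge 2+\sum a_k$.

Put $q_{K+1}=5/2$, $q_K=1$ and $P_K=250K$. For $k=K-1,\dots,1$, put $P_k=P_{k+1}+2q_{k+1}$ and choose a multiple $q_k$ of $\varepsilon^2$ with
$$\bigl|\,2(q_{k+1}-q_k)P_k-q_k^2-q_{k+1}^2\,\bigr|\le\varepsilon.\tag{2}$$
The expression inside the bars changes sign between $q_k=q_{k+1}-1/P_k$ and $q_k=q_{k+1}$, so bisection finds $q_k$. It follows that $0.99<q_1<\dots<q_K$ and $(q_{k+1}-q_k)P_k>0.9$ for all $k\le K$.

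The *core* consists of $K$ *pairs* of airplanes, with rates $q_k$ and $q_k+\varepsilon a_k$, and $100K$ *central* airplanes of rate $5/2$. Let $B$ be its total rate. For a rational parameter $\tau\ge\varepsilon^{-3}$, a core airplane of rate $c$ has fuel
$$f(c)=c+\frac{c^2}{\tau}+\frac{c^3}{2\tau^2}.$$
On $(0,5/2]$, the function $f(c)/c$ increases, while $f(c)/c^2$ decreases and exceeds $0.4$.

**Lemma 2.** *Suppose the core occupies the time interval $[\tau-B/2,\tau+B/2]$. In polynomial time we can compute $\Lambda_c$ such that the best contribution of the core is greater than $\Lambda_c$ if the Partition instance is solvable, and smaller otherwise.*

*Proof.* For an airplane of rate $c$ whose interval has midpoint $\tau+d$, Taylor expansion gives
$$\frac{f(c)}{\tau+d+c/2}=\ln\frac{\tau+d+c/2}{\tau+d-c/2}+\frac{c^2}{2\tau^2}+\frac{c^3}{6\tau^3}-\frac{c^4}{8\tau^4}-\frac{c^2d^2}{2\tau^4}+O^*(\tau^{-5}).$$
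The logarithms telescope. Writing "const" for terms independent of the order, the core contributes
$$\text{const}-\frac{R+O^*(\varepsilon^3)}{8\tau^4},\qquad R=4\sum_jc_j^2d_j^2.\tag{3}$$

We now minimize $R$. Suppose $A_i$ is immediately followed by $A_j$, and their joint interval has midpoint $\tau+d$. Exchanging them decreases $R$ by $8c_ic_j(c_j-c_i)d$. In a minimizer, therefore, ascents of the rate occur only at $d\le0$ and descents only at $d\ge0$. So the rates first weakly increase and then weakly decrease.

Number the core by nondecreasing rate. Such an order arises by placing each airplane in turn at the left end ($x_j=1$) or the right end ($x_j=-1$) of the free interval. Put $D_j=\sum_{i\le j}x_ic_i$ and $\Sigma_j=\sum_{i>j}c_i$. Then $2d_j=D_{j-1}-x_j\Sigma_j$, so
$$4c_j^2d_j^2=c_j\Sigma_{j-1}D_{j-1}^2-c_j\Sigma_jD_j^2+c_j^2\Sigma_{j-1}\Sigma_j .$$
Summing over $j$ gives
$$R=\text{const}+\sum_j(c_{j+1}-c_j)\Sigma_jD_j^2.\tag{4}$$

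Call the order *balanced* if the two members of every pair have opposite signs. In that case the sum in (4) is $O^*(\varepsilon)$. Otherwise $|D_j|>1.9$ after the first pair with equal signs, and the sum exceeds $3$. Hence every minimizer is balanced.

In a balanced order, let $\sigma_k$ be the sign of the larger member of pair $k$, and put $E_k=\sum_{i\le k}\sigma_ia_i$. After the smaller member, $D_j=\varepsilon E_{k-1}-\sigma_kq_k$. After the larger member, $D_j=\varepsilon E_k$. Since $2\sigma_ka_kE_{k-1}=E_k^2-E_{k-1}^2-a_k^2$, the two terms of pair $k$ in (4) add up to
$$\text{const}+\varepsilon^2\bigl[(q_{k+1}-q_k)P_kE_k^2-q_k(P_k+q_k)(E_k^2-E_{k-1}^2)\bigr]+O^*(\varepsilon^3).$$
For $k<K$, the total coefficient of $\varepsilon^2E_k^2$ is the expression bounded in (2). For $k=K$ it is $\kappa=P_K/2-1\ge1$. Thus balanced orders satisfy
$$R=\text{const}+\kappa\varepsilon^2E_K^2+O^*(\varepsilon^3).$$

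Let $\Lambda_c$ be the exact contribution of the balanced order with all $\sigma_k=1$, plus $\kappa\varepsilon^2\bigl((\sum a_k)^2-\tfrac12\bigr)/(8\tau^4)$. By (3), the best contribution minus $\Lambda_c$ equals
$$\frac{\kappa\varepsilon^2\bigl(\tfrac12-\min_\sigma E_K^2\bigr)+O^*(\varepsilon^3)}{8\tau^4},$$
which has the required sign. ∎

### 4.2 Index number at most two

**Theorem 1.** *ARP is NP-hard on complete reverse order sequences with $m\le2$.*

*Proof.* Take $\tau=\varepsilon^{-3}$. Add to the core two *starters* of rate $0.9$ and fuel $f(0.9)$, and an airplane $A_n$ with
$$c_n=\tau-B/2-1.8,\qquad v_n=0.39\,c_n^2.$$
This is a weak sequence. At time $1.8$, the factor of $A_n$ exceeds $0.38$ and all other factors are below $0.38$. By (1), at most two airplanes precede $A_n$ in an optimal schedule.

The value of such a schedule is $0.39c_n+G+O^*(1/\tau)$. According as zero, one or two airplanes precede $A_n$, with rates $c,c'$, the term $G$ equals
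$$0,\qquad 1-0.39c,\qquad 1+\frac{c'}{c+c'}-0.39(c+c').$$
For $c,c'\ge0.9$, both partial derivatives of the last expression are below $-0.1$. So the two starters give $G=0.798$, and every other choice gives $G\le0.789$.

An optimal schedule therefore begins with the starters and $A_n$, and the core occupies $[\tau-B/2,\tau+B/2]$. Apply Lemma 2, adding the contribution of the first three airplanes to $\Lambda_c$. Then apply Lemma 1 with the time $1.8$. The resulting instance has $\mathcal C_o<1.8\le c_1+c_2$. ∎

In [8], a schedule is *sequential feasible* if, for every two airplanes, the earlier one has at least as large a factor as the later one at one of their two start times. The number of these schedules is denoted by $Q_n$. Our instances show unconditionally that the bound $Q_n<n^m$ can fail.

**Corollary 1.** *There are arbitrarily large complete reverse order sequences with $m\le2$ and $Q_n\ge2^{(n-3)/102}$.*

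*Proof.* The instance above has $n=102K+3$. For airplanes with fuel $f(c)$,
$$\frac{\partial\ln\varphi}{\partial c}=\frac1{\tau+c^2/(2\tau+2c)}-\frac1{c+t}.$$
So a smaller rate has the larger factor for $t\le\tau-3$, and a larger rate has it for $t\ge\tau$. Apply Lemma 1 with the times $1$, $1.8$, $\tau-3$, $\tau$ and a sufficiently small $\xi$.

Schedule the starters by increasing rate, then $A_n$, then any of the $2^K$ balanced orders, with the central airplanes by decreasing rate. Each of the first three airplanes has the largest remaining factor at its own start. Two central airplanes satisfy the condition because they cross at time $5/2$.

Consider any other two core airplanes. Either the smaller is the earlier and starts before $\tau-3$, or it is the later and starts after $\tau$. In both cases the condition holds at the start of the smaller one. ∎

### 4.3 Nearly equal ranges

We need a quantitative form of a precedence rule of Vásquez [3].

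**Lemma 3.** *Let $c_i<c_j$. If $A_j$ starts at time $a$ and precedes $A_i$ in an optimal schedule, then*
$$1-\frac{r_i}{r_j}\ge\beta,\qquad\text{where }\beta=\frac{c_j(c_j-c_i)}{(a+c_j)(a+c_i+c_j)}.$$

*Proof.* Let $A_i$ complete at $b$, and let $\mathcal B$ be the block between the two airplanes. Compare $A_j\mathcal BA_i$ with the average of $A_iA_j\mathcal B$ and $A_i\mathcal BA_j$, taken with weights $1-c_i/c_j$ and $c_i/c_j$.

The average shift of $\mathcal B$ is zero, so by convexity its average contribution does not decrease. The average contribution of $A_i$ and $A_j$ changes by
$$c_i\left[\frac{r_j\beta}{a+c_i}-(r_j-r_i)\Bigl(\frac1{a+c_i}-\frac1b\Bigr)\right].$$
By optimality this is not positive, which forces $r_j-r_i\ge r_j\beta$. ∎

**Theorem 2.** *For all fixed rationals $0<L<U$, ARP is NP-hard on complete reverse order sequences whose ranges lie in $[L,U]$.*

*Proof.* By scaling the fuel we may assume $L=1$. Fix an integer $\ell\ge40$ with $1+8/\ell\le U$, and take $W\ge\ell$. Add two kinds of airplanes to the core:

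- $3\ell$ *starters* of rate $1/2$ and range $1+3/(4\tau)$;
- a *ladder*, with $\ell$ airplanes of rate $3\cdot2^i$ and range $1+4/\ell$ for each $0\le i\le\lceil\log_2\varepsilon^{-3}\rceil$.

Here $\tau$ is $B/2$ plus the total rate of the added airplanes. The instance is a weak sequence of polynomial size.

Consider an optimal schedule. By Lemma 3, the ladder appears in order of nondecreasing rate. Also, no core airplane starts before time $3\ell/2$. Otherwise it would precede a starter, and Lemma 3 would force their ranges to differ by $\Omega(\ell^{-2})$, whereas they differ by $O(1/\tau)$.

Suppose a core airplane $X$ starts at $t$ and is immediately followed by an added airplane $Y$. If $Y$ is a starter, then $t+\frac12\le\tau+B$ gives
$$\frac{\varphi(Y,t)}{\varphi(X,t)}=\frac{r_Y}{r_X}\Bigl(1+\frac{c_X-1/2}{t+1/2}\Bigr)\ge1+\frac1{4\tau}+O^*(\tau^{-2})>1 .$$
If $Y$ belongs to the ladder, the preceding paragraph gives $t\ge\ell c_Y/2$. Hence
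$$\frac{\varphi(Y,t)}{\varphi(X,t)}>\frac{1+4/\ell}{r_X(1+2/\ell)}>1 .$$
Both cases contradict optimality by (1). So the core comes last and occupies $[\tau-B/2,\tau+B/2]$.

The best contribution of the added airplanes comes from interleaving the identical starters with the sorted ladder. Dynamic programming over the numbers of each kind already used computes it in polynomial time. Add it to $\Lambda_c$ and apply Lemmas 2 and 1, with $\xi$ small enough to keep the ranges below $U$. ∎

Under the equivalence in [6, Theorem 9], ranges become half-widths of blocks. So block stacking without counterbalancing is NP-hard even when all widths agree to within any fixed factor greater than $1$.

## 5 The full index gives the optimal exponent, up to a constant factor, under ETH

The idea behind SSA is sound once $m$ is replaced by $m^*$.

**Theorem 3.** *On complete reverse order sequences, ARP can be solved in time $n^{m^*}|I|^{O(1)}$.*

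*Proof.* Every airplane after the first $m^*$ starts no earlier than $\mathcal C^*$. By (1), adjacent exchanges sort these airplanes by decreasing range without loss. It therefore suffices to enumerate the first $m^*$ positions. ∎

### 5.1 The instance

In $k$-SUM we are given $k$ nonempty finite sets of integers, called *lists*. We ask whether one number can be chosen from each list so that the sum is zero.

Let $N=Mk$, where $M$ is a large absolute constant divisible by $4$. Name the lists $X_s$ for $N\le s<N+k$, and put $W=N+\sum_s|X_s|+\max|a|$, with the maximum taken over all entries. The symbols $\sim$ and $o(1)$ refer to $M\to\infty$, uniformly in the input. In particular $s\sim N$.

Define
$$t_s=\frac1{s(s+1)},\qquad p_s=t_s-t_{s+1}=\frac{2t_s}{s+2},\qquad w_s=(s+2)t_s^2,$$
$$u_s=\frac{(s+1)(s+2)}2,\qquad g_s=\frac{(s-1)s(s+1)(s+2)}4 .$$
Direct substitution gives
$$\frac{w_s}{t_s^2}=u_{s+1}-u_s,\qquad t_sg_{s+1}=u_s-t_sg_s=\frac{u_{s+1}}2.\tag{5}$$

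The fleet has three kinds of airplanes.

- For every $s$ and every $a\in X_s$ there is an *item*. With $y=\varepsilon a$, it has rate $p_s+y\sim2N^{-3}$ and fuel $w_s+u_{s+1}(t_sy+y^2/2)\sim N^{-3}$.
- There are $N/4$ identical *leaders*, of rate $4t_{N+k}/N\sim4N^{-3}$ and fuel $3.9N^{-3}$.
- There is one *tanker*, of rate $H=\varepsilon^{-3}$ and fuel $u_NH^2$.

**Lemma 4.** *Let $\Theta=3N^{-2}$. Along the distinct rates in increasing order, $\varphi(\cdot,0)$ strictly decreases and $\varphi(\cdot,\Theta)$ strictly increases. In particular, the fleet is a weak sequence.*

*Proof.* Within a list,
$$\frac{\partial\ln\varphi}{\partial y}=\frac1{2t_s}-\frac1{p_s+t}+O^*(\varepsilon).$$
This is $\sim-N^3/2$ at $t=0$ and $\sim N^2/6$ at $t=\Theta$.

To compare different lists, set $y=0$ and $z=1/(s+2)$. The rate increases with $z$, and
$$1/\varphi=4z^3+2t(1-3z+2z^2).$$
The derivative in $z$ is $\sim12N^{-2}$ at $t=0$ and $\sim-6N^{-2}$ at $t=\Theta$. The resulting gaps between lists are at least $N^{-O(1)}$, so they survive perturbations of size $O^*(\varepsilon)$.

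The three kinds compare as required, by the following asymptotic values.

| | item | leader | tanker |
|---|---|---|---|
| $\varphi(\cdot,0)$ | $0.25N^3$ | $0.24375N^3$ | $N^2/2$ |
| $\varphi(\cdot,\Theta)$ | $N^2/6$ | $0.325N^2$ | $N^2/2$ |

Finally, the range $r=(c+\Theta)\varphi(\cdot,\Theta)$ increases with $c$. ∎

### 5.2 The optimal schedules

**Lemma 5.** *Every optimal schedule begins with all the leaders, and its tanker starts at a time $T\sim N^{-2}$.*

*Proof.* A leader has a larger factor than any item at time $N^{-3}$, and hence at all later times. By (1), an item can be immediately followed by a leader only if that item is first. So the leaders that precede the tanker form one block, which begins in position 1 or 2 and ends by time $(1+o(1))N^{-2}$.

If the tanker immediately follows an item of range $r\sim1/2$, then (1) gives $r/T\ge u_NH/(H+T)$. Thus $T\le(1+o(1))N^{-2}$ in every case.

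At such a time a leader has a larger factor than the tanker. So no leader comes after the tanker, since the first such leader could follow neither the tanker nor an item.

It remains to exclude an item in position 1. The prefix (item, leader, leader) contributes $\sim\frac12+\frac{3.9}6+\frac{3.9}{10}=1.54$. The prefix (leader, leader, item) contributes $\sim\frac{3.9}4+\frac{3.9}8+\frac1{10}=1.5625$, which is more. Hence the leaders come first, and $T\ge t_{N+k}\sim N^{-2}$. ∎

In a schedule of this form, call the items before the tanker *selected*. The tanker contributes $u_NH-u_NT+O^*(\varepsilon^3)$, and the items after it contribute $O^*(\varepsilon^3)$. Let $S_0$ be $u_NH$ plus the contribution of the leaders. Then
$$S_\pi=S_0+\sum_{\text{selected}}\frac vC-u_NT+O^*(\varepsilon^3).\tag{6}$$

Call the schedule *regular* if it selects exactly one item from each list, in order of decreasing $s$. Put
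$$\Lambda_0=S_0+\sum_s\frac{w_s}{t_s}-u_Nt_N .$$

**Lemma 6.** *A regular schedule that selects the numbers $a_s\in X_s$ has*
$$S_\pi=\Lambda_0-g_N\varepsilon^2\Bigl(\sum_sa_s\Bigr)^2+O^*(\varepsilon^3).$$

*Proof.* Put $D_s=\varepsilon\sum_{j\ge s}a_j$, so that $D_{N+k}=0$. The selected item of list $s$ has $y=D_s-D_{s+1}$ and completes at $t_s+D_s$. Its contribution satisfies the exact identity
$$\frac v{t_s+D_s}=\frac{w_s}{t_s}+u_sD_s-u_{s+1}D_{s+1}+\frac{t_s}{t_s+D_s}\bigl(g_{s+1}D_{s+1}^2-g_sD_s^2\bigr).\tag{7}$$
To verify it, multiply the right side by $t_s+D_s$ and use (5). The result is $w_s+u_{s+1}(t_sy+y^2/2)$.

Since $t_s/(t_s+D_s)=1+O^*(\varepsilon)$, the sum of (7) over $s$ telescopes to
$$\sum_s \frac{w_s}{t_s}+u_ND_N-g_ND_N^2+O^*(\varepsilon^3).$$
Substitute this and $T=t_N+D_N$ into (6). ∎

**Lemma 7.** *Every optimal schedule is regular.*

*Proof.* Take an optimal schedule, and set $y=0$ for its selected items. This changes the right side of (6) by $O^*(\varepsilon)$. Below, $C$ and $T$ denote the times after this change. By Lemma 5, all times in the proof are $\sim N^{-2}$.

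Let $x(t)>0$ solve $x(x+1)=1/t$, and define
$$\psi(t)=\frac{(x+1)(x+2)}2+\frac13=\frac1{2t}+x(t)+\frac43,\qquad h_s(t)=\frac{w_s}t-\int_{t-p_s}^t\psi .$$
Then $\psi(t_s)=u_s+\frac13$. The selected items tile $[t_{N+k},T]$, and the intervals $[t_{s+1},t_s]$ tile $[t_{N+k},t_N]$. Therefore (6) becomes
$$S_\pi-\Lambda_0=\int_{t_N}^T(\psi-u_N)-\sum_s\Delta_s+O^*(\varepsilon),\tag{8}$$
where
$$\Delta_s=h_s(t_s)-\sum_{\text{selected from }X_s}h_s(C).$$

*(1) The value of $h_s$ at $t_s$.* Substituting $t=1/(x(x+1))$ gives
$$\int_{t_{s+1}}^{t_s}\psi=\frac{p_s}3+\int_s^{s+1}\Bigl(\frac1{x^2}+\frac3{2x}-\frac1{2(x+1)}\Bigr)dx .$$
With $z=1/(s+1)$, it follows that
$$h_s(t_s)=\frac z{1-z}+\frac32\ln(1-z)+\frac12\ln(1+z)-\frac{2z^3}{3(1-z^2)}=\frac{z^4}2+O(z^5).$$
Hence $h_s(t_s)\sim\frac12N^{-4}$.

*(2) The shape of $h_s$.* We have $t^2h_s'(t)=F_s(t)-w_s$, where
$$F_s(t)=t^2\bigl(\psi(t-p_s)-\psi(t)\bigr)=\frac{p_st}{2(t-p_s)}+t^2\bigl(x(t-p_s)-x(t)\bigr).$$
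By (5), $F_s(t_s)=w_s$. Moreover
$$F_s'(t)=-\frac{p_s^2}{2(t-p_s)^2}+2t\bigl(x(t-p_s)-x(t)\bigr)+t^2\bigl(x'(t-p_s)-x'(t)\bigr).$$
Here $p_s\sim2N^{-3}$, $x'\sim-\frac12N^3$ and $x''\sim\frac34N^5$. By the mean value theorem, the three terms are asymptotic to $-2N^{-2}$, $2N^{-2}$ and $-\frac32N^{-2}$. So $F_s'\sim-\frac32N^{-2}$, and integration gives
$$h_s(t)=h_s(t_s)-\bigl(\tfrac34+o(1)\bigr)N^2(t-t_s)^2.\tag{9}$$

*(3) The terms $\Delta_s$.* Call a selected item of list $s$ *near* if $|C-t_s|<p_s/2$, and *far* otherwise. Each list has at most one near item. By (9), a near item has $h_s(C)\le h_s(t_s)$, and a far item has
$$h_s(C)\le\bigl(\tfrac12-\tfrac34+o(1)\bigr)N^{-4}.$$
Consequently $\Delta_s\ge0$ for every $s$. Moreover $\Delta_s\ge(\frac14-o(1))N^{-4}$, unless list $s$ has exactly one selected item and that item is near.

The windows $|C-t_s|<p_s/2$ are disjoint and occur in order of decreasing $s$. So if the schedule is not regular, then $\sum_s\Delta_s\ge(\frac14-o(1))N^{-4}$.

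*(4) The integral.* We have $\psi(t_N)-u_N=\frac13$ and $\psi'\sim-\frac12N^4$. With $d=T-t_N$,
$$\int_{t_N}^T(\psi-u_N)=\frac d3-\bigl(\tfrac14+o(1)\bigr)N^4d^2\le\bigl(\tfrac19+o(1)\bigr)N^{-4}.$$

Since $\frac14-\frac19>\frac18$, equation (8) shows that an irregular optimal schedule would have $S_\pi\le\Lambda_0-\frac18N^{-4}$. By Lemma 6, every regular schedule has value $\Lambda_0+O^*(\varepsilon^2)$, which is larger. This is a contradiction. ∎

### 5.3 The lower bound

We use two known facts.

- Given integers $b_1,\dots,b_\nu$ and a target $b$, deciding whether exactly $k$ of the integers sum to $b$ is W[1]-hard with parameter $k$ [11].
- ETH states that 3-SAT needs exponential time in the number of variables. It implies that, for some $\delta>0$, Subset Sum on $\nu$ numbers of $O(\nu)$ bits cannot be solved in time $O(2^{\delta\nu})$. This follows from the sparsification lemma [12] and the textbook reduction from 3-SAT.

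The ETH lower bound for $k$-SUM itself is due to Pătraşcu and Williams [13]. We derive the form we need within the proof.

**Theorem 4.** *Consider ARP on complete reverse order sequences.*

1. *It is W[1]-hard with parameter $m^*$.*
2. *Under ETH there is $\alpha>0$ such that, for every sufficiently large fixed $\mu$, the instances with $m^*\le\mu$ cannot be decided in time $O(|I|^{\alpha\mu})$. In particular, no algorithm runs in time $F(m^*)|I|^{o(m^*)}$, for any function $F$.*

*Both statements remain true for the larger parameter $\lceil\mathcal C^*/c_1\rceil$.*

*Proof.* Put $\Lambda=\Lambda_0-g_N\varepsilon^2/2$. By Lemmas 6 and 7, the optimum is greater than $\Lambda$ if the $k$-SUM instance is solvable, and smaller otherwise.

Apply Lemma 1 with the time $\Theta$. Two leaders then cross at a time $\sim4N^{-3}<\Theta$, and by Lemma 4 all other pairs also cross before $\Theta$. Since $c_1\sim2N^{-3}$,
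$$m^*\le\lceil\mathcal C^*/c_1\rceil\le2N=2Mk .$$
The whole reduction takes polynomial time.

(1) A solution of the W[1]-hard problem above consists of indices $i_1,\dots,i_k$ and gaps $d_1,\dots,d_{k-1}$, all in $\{1,\dots,\nu\}$, such that
$$\sum_jb_{i_j}=b,\qquad i_{j+1}-i_j-d_j=0\quad(1\le j<k).$$
Multiply these equations by distinct powers of a sufficiently large integer and add them. This gives one equivalent equation, which is a sum of $2k-1$ terms, each depending on one unknown. It is an instance of $(2k-1)$-SUM, to which our reduction applies.

(2) Let $k=\lfloor\mu/(2M)\rfloor\ge\mu/(4M)$. Split a Subset Sum instance on $\nu$ numbers into $k$ nearly equal blocks. List the subset sums of each block, and subtract the target from the entries of one list. This is an equivalent $k$-SUM instance with $O(2^{\nu/k})$ numbers per list.

Our reduction then has running time and output length $O(2^{\lambda\nu/k})$, for an absolute constant $\lambda$. An $O(|I|^{\alpha\mu})$ algorithm would therefore solve Subset Sum in time
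$$O\bigl(2^{\lambda\nu/k}+2^{4M\lambda\alpha\nu}\bigr).$$
For $\alpha=\delta/(4M\lambda)$ and $k\ge\lambda/\delta$, this contradicts ETH. ∎

## 6 Numerical illustration

Identity (7) also holds for small $s$, so the encoding can be checked by hand. Take $N=k=2$, $X_3=\{1,3\}$, $X_2=\{-3,-2\}$ and $\varepsilon=10^{-5}$. Then $g_N=6$. For the four regular selections, the table lists
$$V=\varepsilon^{-2}\Bigl(\sum_{\text{selected}}\frac vC-u_NT-\sum_s\frac{w_s}{t_s}+u_Nt_N\Bigr).$$

| $(a_3,a_2)$ | $(1,-3)$ | $(1,-2)$ | $(3,-3)$ | $(3,-2)$ |
|---|---|---|---|---|
| $V$ | $-23.996$ | $-5.995$ | $0.097$ | $-5.919$ |
| $-6(a_3+a_2)^2$ | $-24$ | $-6$ | $0$ | $-6$ |

Only the selection with sum zero passes the threshold $-g_N/2=-3$. This example illustrates Lemma 6 alone, since Lemmas 4, 5 and 7 assume that $M$ is large.

## 7 Conclusion

On complete reverse order sequences with binary data, ARP is NP-hard when the index number is at most $2$. It is also NP-hard when the ranges lie in any fixed interval of positive length. The sequential search idea survives as an $n^{m^*}|I|^{O(1)}$ algorithm for the full index, and under ETH no algorithm improves this exponent by more than a constant factor.

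We have not determined the best constant in the exponent. Also, the instances of Theorems 1 and 4 contain one airplane of very large range, so the complexity remains open when an index and the interval of ranges are restricted together.
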